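# Unsplittable Flow on a Path Against Nature: A PTAS with Resource Augmentation and Hardness Without It

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the unsplittable flow on a path problem (UFP), tasks with demands and profits compete for the edge capacities of a path. Reading the path as time suggests an online version, *stochastic UFP*. Tasks are drawn from an explicitly given Markov chain and arrive from left to right. The subpath and the profit of a task are announced on arrival, and the decision to select it is immediate and final. Its demand may be random and disclosed only afterwards. The benchmark is the best online policy. Ordinary UFP, which has a PTAS, is the case without randomness.

We give a PTAS for stochastic UFP, with arbitrary capacities and demands, when the capacities may be exceeded by a factor $1+\delta$ for any fixed $\delta>0$. Unlike in the offline problem, the extra capacity is needed. Without it, the optimal value is PSPACE-hard to approximate within some constant, even for uniform capacities and independent tasks (with demands written in binary). It is NP-hard to approximate even if only one task is random.

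The algorithm develops the UFP-game of Grandoni, Mömke, and Wiese [SODA 2022]. We round demands randomly to small tokens and store the tokens in a quantile sketch of $O(\log n)$ bits. With high probability this sketch is accurate on all edges, even against a player who sees it. The same idea adds constantly many resources to any explicitly given dynamic program on a binary tree, up to small additive errors. In particular it yields a PTAS under resource augmentation for unsplittable flow on bounded-degree trees, with constantly many resources and capacities in a constant range.

## 1 Introduction

An instance of *unsplittable flow on a path* (UFP) consists of a path with edge capacities $u(e)$ and of $n$ tasks. Task $i$ has a subpath $P(i)$, a demand $d(i)$, and a profit $w(i)$. The *load* of a set of tasks on an edge is the total demand of its members that use this edge. One looks for a set of maximum profit whose load nowhere exceeds the capacity.

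In many applications the path is a time axis, and a task asks to borrow some amount of a resource for a while. Then requests usually have to be answered before the later ones are known. We study this situation when the distribution of the future is given. In *stochastic UFP*, random tasks arrive in the order of their first edges. A *policy* sees the subpath, the profit, and the demand distribution of the current task, and irrevocably selects or rejects it. The demand is revealed after selection. The tasks may be independent, or correlated through a Markov chain. We denote by $\mathrm{opt}$ the largest expected profit of a policy that never violates a capacity.

Offline UFP has a long history. Quasi-polynomial time approximation schemes go back to [BCES06]. Polynomial time algorithms had to deal with a tension between large tasks, which suit dynamic programming, and small tasks, which suit LP-rounding [CMS07]. The ratio dropped from a constant [BSW14] to $2+\varepsilon$ [AGLW14] and then to $5/3+\varepsilon$ [GMWZ18].

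Grandoni, Mömke, and Wiese [GMW22a] reached $1.269$ by means of a solitary game. Whenever the player selects a small task, its demand is randomly inflated or erased. She therefore has to remember only constantly many tasks, and her best strategy can be computed. The difficulty is that she may profit from unlucky roundings. The authors asked whether a variant of the game gives a PTAS. They also suggested that the technique should be useful for other problems in which dynamic programming handles the large objects. Shortly afterwards they obtained a PTAS for offline UFP [GMW22b].

Much less is known when the input is random. For a single edge there are approximation schemes under resource augmentation, both for adaptive stochastic knapsack [BGK11] and for Bayesian online selection [LY13]. The optimal online policy has a PTAS for certain laminar matroids [ANSS19], and it is PSPACE-hard to approximate for matchings [PPSW21]. Constant factors are known for stochastic unsplittable flow on trees with a freely chosen order under the no-bottleneck assumption [GK17], and for booking consecutive stays [HW25]. Adversarial arrivals with departures are studied in [SYH+22], and Markovian arrivals in [Jia23]. We are not aware of a published approximation scheme for stochastic UFP.

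### 1.1 Our Contribution

We write $|I|$ for the size of the input.

**THEOREM 1.** *Let $\varepsilon,\delta\in(0,1/2]$. For stochastic UFP one can compute a randomized policy that has expected profit at least $(1-\varepsilon)\mathrm{opt}$ and never puts load more than $(1+\delta)u(e)$ on an edge $e$. The running time is*
$$|I|^{O(1)}\cdot(n/\varepsilon)^{O(\varepsilon^{-1}\delta^{-1}\log^2(1/\delta))}.$$
*If the capacities are within a constant factor of each other, the exponent improves to $O(\delta^{-1}\log(1/\delta))$.*

For deterministic inputs this ratio is known, even without augmentation [GMW22b]. Offline, one can replace augmentation by slack that is created by discarding tasks of small total profit [GMWZ17]. Our second result rules out such a step in the online problem, under standard complexity assumptions.

**THEOREM 2.** *There is a constant $\varepsilon_0>0$ such that approximating $\mathrm{opt}$ within a factor $1-\varepsilon_0$ is PSPACE-hard. This holds even if all capacities are equal, the tasks are independent, and each demand is announced on arrival. If in addition only one task is random, the problem is still NP-hard. Demands and capacities are written in binary.*

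**The Token Game.** We keep the central idea of [GMW22a]: a demand is rounded at random *after* the player commits to the task, and the resulting game is solved exactly. However, we round much more finely, to *tokens* whose size is a $\Theta_\delta(1/\log n)$-fraction of the capacity. A martingale argument then shows that the rounded load is accurate on all edges with high probability, whatever the player does. This is the phenomenon behind adversarially robust sampling [BY20, ABJ+22].

The player must now remember where $\Theta_\delta(\log n)$ tokens end. A list of these edges takes $\Theta_\delta(\log^2 n)$ bits, which gives only quasi-polynomial time. We store the tokens in a *q-digest* [SBAS04] instead. We use the eager version of Gupta, Singhal, and Wu [GSW24], and their observation that its shape takes two bits per node. Their final sketch does not apply directly, since its error scales with the total weight ever inserted, which here can be $n$ times the capacity. But with tokens the counters of the digest are small, and the whole state fits into $O_\delta(\log n)$ bits. The resulting algorithm needs no boxes, no LP-rounding, and no distinction between large and small tasks.

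**A General Principle.** The argument uses little about UFP. A *resource program* is a dynamic program, possibly stochastic, on a rooted tree with $n$ nodes, each having at most two children. Each node has a list of states, the root has a start state, and each state has a nonempty list of actions. Each action has an explicitly listed distribution over outcomes. An outcome at node $t$ specifies

- a state for each child of $t$ and a profit in $[0,1]$;
- for each of $r$ resources, a nonnegative demand and a node $\tau$ in the subtree of $t$. The demand is charged to every node on the path from $t$ to $\tau$.

The total charge $\ell(t)\in\mathbb R^r$ of node $t$ must lie in a polytope $K_t\subseteq[0,1]^r$, given by inequalities. All data are rational. A policy visits the nodes in preorder and chooses their actions, knowing all earlier outcomes.

**THEOREM 3.** *Let $\delta,\eta\in(0,1/2]$. Suppose that some policy for a resource program meets all constraints with probability one, and let $\mathrm{opt}$ be the best expected profit of such a policy. In time $|I|^{O(1)}(rn/\eta)^{O(r\delta^{-1}\log(1/\delta))}$ one can compute a randomized policy with expected profit at least $\mathrm{opt}-\eta$ such that, with probability at least $1-\eta$, every $\ell(t)$ is within $\ell_\infty$-distance $\delta$ of $K_t$.*

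This confirms the suggestion of [GMW22a] in a general form. It covers tasks with several modes, lower bounds on loads, and decisions that influence future arrivals. It also has consequences for deterministic problems.

**COROLLARY 4.** *Fix $\Delta,r,\rho$ and $\delta>0$. Consider offline unsplittable flow on trees of maximum degree $\Delta$ with $r$-dimensional demands and capacities, where the capacities in each dimension are within a factor $\rho$. There is a randomized algorithm, running in time polynomial in $|I|$ and $1/\varepsilon$, that obtains expected profit at least $(1-\varepsilon)\mathrm{opt}$ under $1+\delta$ resource augmentation.*

The degree bound is needed, since the problem is APX-hard on trees with unit demands and capacities 1 and 2 [GVY97], where small augmentation does not help. The bound on $\rho$ is needed as well, since a vertex of large degree can be replaced by a binary tree of very large capacity.

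Appendix B shows that Theorem 1 does not extend to arbitrary arrival orders. That proof uses correlated tasks, and we leave open the case of independent tasks in arbitrary order. We also leave open whether Theorem 2 holds for polynomially bounded demands.

### 1.2 Preliminaries

The edges are $1,\dots,n$ with $n\ge2$, and the capacities are positive integers. The tasks are $1,\dots,n$, and task $i$ starts at edge $i$. This is without loss of generality. We can add dummy tasks, and we can duplicate an edge at which several tasks start, letting the tasks that end there end at its last copy.

Each task $i$ has a random *type* from a finite set. The type determines

- the last edge $\tau(i)\ge i$, so that $P(i)=[i,\tau(i)]$;
- the profit $w(i)\in\mathbb N_0$;
- a distribution for $d(i)$ with finite support in $\mathbb N_0$, whose largest value we call $\bar d(i)$.

Distinct types may carry the same data. The types form a Markov chain whose transition probabilities may depend on $i$, but not on the decisions. Given the types, the demands are independent. All types and all probabilities, which are rational, are listed in the input. A policy is *$c$-feasible* if with probability one the load on each edge $e$ is at most $c\cdot u(e)$. It is *feasible* if $c=1$.

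The *bottleneck* of task $i$ is $\beta(i):=\min_{e\in P(i)}u(e)$, and its *level* is $\lfloor\log_2\beta(i)\rfloor$. At most $n$ different levels can occur. The following observation is standard.

**LEMMA 5.** *If a set of tasks of level at most $j$ has load at most $c\cdot u(e)$ on each edge $e$, then it has load at most $c\cdot2^{j+2}$ on each edge.*

*Proof.* Each of the tasks uses an edge of capacity less than $2^{j+1}$. If it uses $e$, then it uses the nearest such edge to the left of $e$ or the nearest one to the right of $e$, possibly $e$ itself. ∎

## 2 A Sketch with Logarithmically Many Bits

Let $H:=\lceil\log_2n\rceil$. Our sketch has three parameters: a scale $U>0$, an integer $q\ge 7$, and an integer $L\ge2H$. We set $\theta:=1/q$. A *token* has size
$$\gamma:=\theta^2U/L.$$
The *cells* are the dyadic subintervals of $\{1,\dots,2^H\}$. They form a complete binary tree of depth $H$ whose leaves are the singletons.

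**DEFINITION 6.** *A* digest *$\sigma$ assigns a number $\sigma(C)\in\mathbb N_0$ of tokens to each cell $C$, such that each non-leaf cell has at most $q$ tokens and each proper ancestor of a nonempty cell has exactly $q$ tokens. Its* mass *is $\gamma\sum_C\sigma(C)$.*

To *insert* a token at a position $\tau\in[1,n]$, we walk from the root towards the leaf $\{\tau\}$. We leave the token in the first cell that is a leaf or has fewer than $q$ tokens. The result is again a digest. We use three operations, where $J\subseteq[1,n]$ is an interval.

- The *update* $(d,\tau)$, for $d\ge0$, draws $k\in\{\lfloor d/\gamma\rfloor,\lceil d/\gamma\rceil\}$ with $\mathbb E[k]=d/\gamma$, using fresh randomness. It inserts $k$ tokens at $\tau$.
- The *estimate* for $J$ is $\mathrm{est}_\sigma(J):=\gamma\sum_{C\subseteq J}\sigma(C)$.
- The *restriction* $\sigma|_J$ is obtained by emptying all cells disjoint from $J$.

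**LEMMA 7.** *Let $\sigma$ be a digest and $J$ an interval.*

1. *$\sigma|_J$ is a digest with the same estimates as $\sigma$ for all subintervals of $J$. Restriction to $J$ commutes with insertions at positions in $J$.*
2. *The cells that meet $J$ but are not contained in $J$ hold mass at most $\theta U$. Hence $\sigma|_J$ has mass at most $\mathrm{est}_\sigma(J)+\theta U$.*

*Proof.* The family of cells meeting $J$ is closed under taking ancestors. It contains every cell inspected by an insertion in $J$ or by an estimate for a subinterval of $J$. This gives the first claim.

A cell as in the second claim is not a leaf and contains an endpoint of $J$. There are at most $2H\le L$ such cells, so their mass is at most $Lq\gamma=\theta U$. ∎

The next two lemmas say that there are few digests, and that they are nevertheless accurate.

**LEMMA 8.** *There are $q^{O(qL)}$ digests of mass at most $3U$, and they can be listed in time $q^{O(qL)}$.*

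*Proof.* Such a digest has at most $3q^2L$ tokens, so at most $3qL$ cells have exactly $q$ tokens. Each nonempty cell is the root or a child of one of these. Thus the nonempty cells, if there are any, form a subtree that contains the root and has at most $s:=6qL+1$ nodes.

We describe this subtree by recording, for each node in preorder, which of its two children are present. This leaves at most $4^{s+1}$ possibilities. The number of ways to place the tokens on a given subtree is at most $\binom{3q^2L+s}{s}\le(3q)^s$. ∎

**LEMMA 9.** *Apply updates $(d_1,\tau_1),(d_2,\tau_2),\dots$ to the empty digest. Each update may depend arbitrarily on the past, including the earlier roundings. Let $\sigma_t$ be the digest after $t$ updates. Fix an interval $J$ and let $\ell_t:=\sum_{i\le t:\,\tau_i\in J}d_i$. With probability at least $1-2\exp(-L)$, for all $t$,*
$$|\mathrm{est}_{\sigma_t}(J)-\ell_t|\le\theta\ell_t+2\theta U.\tag{2.1}$$

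*Proof.* Let $k_i$ be the number of tokens of update $i$. Put $\xi_i:=k_i-d_i/\gamma$ if $\tau_i\in J$, and $\xi_i:=0$ otherwise. Condition on the past and on $(d_i,\tau_i)$. Then $\xi_i$ has mean zero and $|\xi_i|\le1$. If $\tau_i\in J$, its variance is $f(1-f)\le d_i/\gamma$, where $f$ is the fractional part of $d_i/\gamma$.

Since $\exp(x)\le1+x+x^2$ for $|x|\le1$, the conditional expectation of $\exp(\pm\theta\xi_i)$ is at most $\exp(\theta^2(\ell_i-\ell_{i-1})/\gamma)$. So for either sign,
$$\exp\Big(\pm\theta\sum_{i\le t}\xi_i-\theta^2\ell_t/\gamma\Big)$$
is a nonnegative supermartingale that starts at 1. By Ville's maximal inequality, the probability that it ever reaches $\exp(L)$ is at most $\exp(-L)$. If neither of the two does, then for all $t$,
$$\gamma\Big|\sum_{i\le t}\xi_i\Big|\le\theta\ell_t+\gamma L/\theta=\theta\ell_t+\theta U.$$

The tokens inserted at positions in $J$ have mass $\ell_t+\gamma\sum_{i\le t}\xi_i$. The estimate counts only such tokens. It misses only tokens in cells that meet $J$ without being contained in it, and these have mass at most $\theta U$ by Lemma 7. ∎

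The error in (2.1) does not depend on the demand inserted outside $J$. Hence tasks that have already ended do no harm, however many there were.

## 3 The Token Game

For a set $\Gamma$ of levels, let $\mathrm{opt}(\Gamma)$ be the best expected profit of a feasible policy that selects only tasks with level in $\Gamma$. We prove the following lemma in Sections 3.1 and 3.2, and deduce Theorem 1 in Section 3.3.

**LEMMA 10.** *Let $\varepsilon,\delta\in(0,1/2]$ and let $\Gamma$ be a set of $r\le n$ levels. In time $|I|^{O(1)}(n/\varepsilon)^{O(r\delta^{-1}\log(1/\delta))}$ one can compute a $(1+\delta)$-feasible policy that selects only tasks with level in $\Gamma$ and has expected profit at least $(1-\varepsilon)\mathrm{opt}(\Gamma)$.*

### 3.1 The Rules and an Optimal Strategy

Set $q:=\lceil35/\delta\rceil$ and $L:=2\lceil\log_2(4n^3/\varepsilon)\rceil$. For each $j\in\Gamma$ the game keeps a digest $\sigma_j$ with scale $U_j:=2^{j+2}$, initially empty. A task $i$ is *eligible* if its level is in $\Gamma$ and $\bar d(i)\le\beta(i)$.

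At the start of step $i$, all digests are restricted to $[i,n]$ and the type of task $i$ is drawn. For each edge $e\ge i$ we define
$$\hat\ell_j(e):=\mathrm{est}_{\sigma_j}([e,n]),\qquad\hat\ell(e):=\sum_{j\in\Gamma:\,2^j\le u(e)}\hat\ell_j(e).$$
The player may always reject task $i$. She may select it if it is eligible and the following rules hold, where $j$ is its level.

1. $\hat\ell(e)+\bar d(i)\le(1+17\theta)u(e)$ for each $e\in P(i)$.
2. $\hat\ell_j(i)\le2U_j$.

If she selects it, she gains $w(i)$, the demand $d(i)$ is drawn, and the update $(d(i),\tau(i))$ is applied to $\sigma_j$. A *strategy* may use the entire history of the game. Let $\mathrm{play}^*$ be the maximum expected gain of a strategy.

**LEMMA 11.** *An optimal strategy can be computed within the time bound of Lemma 10.*

*Proof.* The *state* in step $i$ consists of $i$, the type of task $i$, and the $r$ digests. The legal moves, the gain, and the distribution of the next state depend only on the state and the move. Therefore backward induction over the states yields a strategy that is optimal among all strategies.

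Just before an update, $\sigma_j$ has mass at most $(2+\theta)U_j$, by Rule 2 and Lemma 7. The update adds at most $\bar d(i)$ plus the size of one token, which is at most $U_j/2+\theta U_j$. Restrictions do not add mass. Thus the mass of $\sigma_j$ never exceeds $3U_j$.

By Lemma 8 there are at most $|I|\cdot q^{O(rqL)}$ states. All transition probabilities have a common denominator with polynomially many bits, and there are $n$ steps. So the values in the induction have polynomially many bits. ∎

For $e\ge i$, let $\ell_j(e)$ be the true load on $e$ of the level-$j$ tasks selected before step $i$, and let $\ell(e):=\sum_j\ell_j(e)$. These tasks start to the left of $e$. Hence $\ell_j(e)$ is the total demand of the updates of $\sigma_j$ with position in $[e,n]$. We call a run of the game *accurate* if at the start of every step $i$,
$$|\hat\ell_j(e)-\ell_j(e)|\le\theta\ell_j(e)+2\theta U_j\qquad\text{for all }j\in\Gamma\text{ and }e\ge i.\tag{3.1}$$
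We have $\ell_j(e)=0$ whenever $2^j>u(e)$, and $\sum_{j:\,2^j\le u(e)}U_j\le8u(e)$. Thus in an accurate run,
$$|\hat\ell(e)-\ell(e)|\le\theta\ell(e)+16\theta u(e).\tag{3.2}$$

Profits may be exponentially large, so we must check that the rare inaccurate runs are worth little. Let $W$ be the total profit of all eligible tasks, selected or not.

**LEMMA 12.** *For every strategy, $\mathbb E[W\cdot\mathbf 1(\text{the run is not accurate})]\le\frac\varepsilon2\mathrm{opt}(\Gamma)$.*

*Proof.* The types do not depend on the decisions or the roundings, so we may condition on all of them. This fixes $W$, and each rounding still uses fresh randomness. By Lemma 7, the restrictions do not affect the estimates in (3.1).

Apply Lemma 9 to each $j\in\Gamma$ and each interval $[e,n]$, treating a step without an update as an update of demand zero. The conditional probability of an inaccurate run is then at most $2rn\exp(-L)\le\varepsilon/(2n)$.

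For each $i$, it is feasible to select task $i$ whenever it is eligible and to reject all other tasks. Summing over $i$ gives $\mathbb E[W]\le n\cdot\mathrm{opt}(\Gamma)$. ∎

**LEMMA 13.** *We have $\mathrm{play}^*\ge(1-\varepsilon/2)\mathrm{opt}(\Gamma)$.*

*Proof.* The player follows a policy that attains $\mathrm{opt}(\Gamma)$. If the rules ever forbid a selection, she rejects that task and all later ones. We claim that this does not happen in an accurate run.

Suppose that she has followed the policy so far and that it selects a task $i$ of level $j$. The demand $\bar d(i)$ has positive probability, so feasibility implies $\ell(e)+\bar d(i)\le u(e)$ on $P(i)$. Hence $i$ is eligible, and Rule 1 follows from (3.2). Lemma 5 gives $\ell_j(i)\le U_j$, so (3.1) yields $\hat\ell_j(i)\le(1+3\theta)U_j$. This proves Rule 2.

In an inaccurate run she loses at most $W$ compared with the policy. The claim follows from Lemma 12. ∎

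### 3.2 From the Game to a Policy

Our policy simulates the optimal strategy on the real tasks and demands, and performs the roundings itself. It also keeps track of the true loads. When the strategy selects a task $i$, the policy checks that
$$\ell(e)+\bar d(i)\le(1+\delta)u(e)\qquad\text{for all }e\in P(i).\tag{3.3}$$
If so, it selects $i$. Otherwise it rejects $i$ and all later tasks.

**LEMMA 14.** *This policy is $(1+\delta)$-feasible and has expected profit at least $\mathrm{play}^*-\frac\varepsilon2\mathrm{opt}(\Gamma)$.*

*Proof.* The first claim is immediate from (3.3). For the second, couple the policy with a complete run of the game, so that they agree until a check fails. Up to that point $\ell(e)\le2u(e)$ on all edges. If the run is accurate and the strategy selects $i$, then (3.2) and Rule 1 give, for each $e\in P(i)$,
$$\ell(e)+\bar d(i)\le\hat\ell(e)+18\theta u(e)+\bar d(i)\le(1+35\theta)u(e)\le(1+\delta)u(e).$$
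So no check fails in an accurate run. In any other run the policy loses at most $W$, and Lemma 12 applies. ∎

Lemmas 11, 13, and 14 prove Lemma 10.

### 3.3 Arbitrary Capacities

If the capacities are within a constant factor, only $O(1)$ levels occur, and Lemma 10 gives the last sentence of Theorem 1. For the general case we use the familiar shifting argument over capacity scales (see, e.g., [BSW14, GMWZ17]) and check that it works online.

*Proof of Theorem 1.* Let $g:=\lceil\log_2(8/\delta)\rceil$ and $K:=\lceil1/\varepsilon\rceil$. Draw $a\in\{0,\dots,K-1\}$ uniformly, and delete each level $j$ with $\lfloor j/g\rfloor\equiv a\pmod K$. A *group* is a maximal run of consecutive undeleted levels, from which we then drop the levels that cannot occur. There are at most $n$ nonempty groups, each with at most $Kg$ levels. Levels in different groups differ by more than $g$. We run the policies of Lemma 10 for all groups in parallel.

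*Profit.* A policy for a group $\Gamma$ can simulate the optimal policy and actually select only its tasks with level in $\Gamma$. It draws the demands of the other selected tasks itself. Hence $\sum_\Gamma\mathrm{opt}(\Gamma)$ is at least the expected profit of the optimal policy from undeleted levels. Each level is deleted with probability $1/K$, so our expected profit is at least $(1-\varepsilon)^2\mathrm{opt}$.

*Load.* Fix an edge $e$, and let $j$ be the highest level of a selected task that uses $e$. Then $u(e)\ge2^j$. The group of $j$ contributes at most $(1+\delta)u(e)$. Any other contributing group has a top level $j'\le j-g-1$, and by Lemma 5 it contributes at most $2^{j'+3}$. These top levels are distinct, so the other groups together contribute at most $2^{j-g+3}\le\delta u(e)$.

The policy is therefore $(1+2\delta)$-feasible. We halve $\varepsilon$ and $\delta$, and the running time follows from Lemma 10 with $r=O(\varepsilon^{-1}\log(1/\delta))$. ∎

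## 4 Hardness Without Resource Augmentation

We now prove Theorem 2. An instance of MAX-SSAT is a 3CNF formula $\varphi$ with an ordered list of variables. They are set alternately by a player and by nature, who uses fair coins. Let $\mathrm{val}(\varphi)$ be the largest expected number of satisfied clauses.

**LEMMA 15.** (CONDON ET AL. [CFLS97, Theorem 3.3]; see also [PPSW21]) *There is a constant $c_0<1$ such that computing a number in $[c_0\mathrm{val}(\varphi),\mathrm{val}(\varphi)]$ is PSPACE-hard.*

As in the reduction for matchings in [PPSW21], an assignment is recorded first and a random clause is examined afterwards. The difficulty on a path is to read several arbitrary bits of the assignment. We store the bits in tasks with geometrically decreasing demands, and read them with four large tasks.

**The memory.** Let $\varphi$ have $m$ nonempty clauses, and let $o_v$ be the number of clauses containing the variable $v$. For each variable $v$, in order, we create two *memory tasks*, first $(v,1)$ and then $(v,0)$. We number all of them $p=1,\dots,M$ in this order.

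The task $(v,0)$ has profit $o_v$. If $v$ belongs to the player, then $(v,1)$ has profit $o_v$ too. If $v$ belongs to nature, then the type of $(v,1)$ is a fair bit $\alpha_v$, and its profit is $2o_v\alpha_v$.

A *test* is a set of memory tasks. A selection $Y$ of memory tasks *passes* a test $S$ if $S\not\subseteq Y$. We create the following tests.

- For each clause, one test. It contains $(v,0)$ for each literal $v$ of the clause and $(v,1)$ for each literal $\neg v$.
- For each variable $v$, $o_v$ copies of the test $\{(v,0),(v,1)\}$.

Call the tests $S_1,\dots,S_Q$. We have $Q\le4m$.

**The path.** Let $X:=2^M$ and $Z:=QX$. From left to right, the edges are
$$e_0,\quad f_1,\dots,f_M,\quad g_Q,g_{Q-1},\dots,g_1,\quad h_1,\dots,h_Q.$$
All have capacity $100Z$. Memory task $p$ runs from $e_0$ to $f_p$ and has demand $2^{M-p}$. So the memory tasks together have demand less than $X$. For $c\in\{1,\dots,Q\}$ we define the following *large tasks*.

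| task | first edge | last edge | demand | profit |
|---|---|---|---|---|
| $A_c$ | $e_0$ | the edge before $g_c$ | $60Z+cX$ | $2Q$ |
| $B_{c,p}$ for $p\in S_c$ | $f_p$ | the edge before $h_c$ | $40Z-cX-(2^{M-p}-1)$ | $Q$ |
| $C_c$ | $g_c$ | $h_Q$ | $55Z-cX$ | $2Q$ |
| $D_c$ | $h_c$ | $h_Q$ | $45Z+cX$ | $Q$ |

The memory tasks arrive first. They are followed by one random task, which equals $A_a$ for a uniformly random index $a$. All $B$-, $C$-, and $D$-tasks then arrive with certainty, in the order of their first edges.

**LEMMA 16.** *Given $Y$ and $a$, the maximum profit of large tasks that fit together with $Y$ is $6Q$ if $Y$ passes $S_a$, and $5Q$ otherwise.*

*Proof.* The tasks $A_a,C_a,D_a$ always fit with $Y$, and they give $5Q$. If there is some $p\in S_a\setminus Y$, we can add $B_{a,p}$. Indeed, from $f_p$ on, the load of $Y$ is at most $\sum_{p'>p}2^{M-p'}=2^{M-p}-1$, which is exactly the room left by $A_a$ and $B_{a,p}$. Moreover, $B_{a,p}$ and $C_a$ together have demand at most $95Z$, and $B_{a,p}$ ends before $D_a$ starts.

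For the upper bound, note that every large task has demand at least $38Z$, so at most two of them share an edge. The $A$- and $B$-tasks all use $f_M$, and only one $A$-task arrives. The $C$- and $D$-tasks all use $h_Q$, and two $C$-tasks do not fit together. Hence a profit above $5Q$ equals $6Q$, and it requires four tasks $A_a,B_{b,p},C_c,D_k$.

Let $y$ be the load of $Y$ on $f_p$. The capacity of $f_p$ gives
$$(a-b)X+y\le2^{M-p}-1,\tag{4.1}$$
and hence $a\le b$. Furthermore:

- $B_{b,p}$ cannot share $h_k$ with both $C_c$ and $D_k$, so $b\le k$.
- $C_c$ and $D_k$ share $h_Q$, so $k\le c$.
- $A_a$ and $C_c$ cannot share $g_c$, so $c\le a$.

Thus $a=b$, and in particular $p\in S_a$. Now (4.1) gives $y<2^{M-p}$, so $p\notin Y$. ∎

**LEMMA 17.** *We have $\mathrm{opt}=5Q+\kappa+\mathrm{val}(\varphi)$, where $\kappa:=2\sum_{v\text{ of the player}}o_v+\frac52\sum_{v\text{ of nature}}o_v$.*

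*Proof.* Once $a$ is revealed, no randomness is left. By Lemma 16, a policy that has selected $Y$ and continues optimally earns, on average over $a$,
$$5Q+w(Y)+(\text{number of tests passed by }Y).$$

For a variable $v$ of the player, put $\alpha_v:=1$ if $(v,1)\in Y$, and $\alpha_v:=0$ otherwise. In this way a policy defines a MAX-SSAT strategy, whose outcome is the assignment $\alpha$. Let $\kappa_v:=o_v+w((v,\alpha_v))$, so that $\mathbb E[\sum_v\kappa_v]=\kappa$. Define the *score* of $v$ as the profit of its selected memory tasks plus the number of passed copies of its own test. Call $v$ *honest* if $(v,\alpha_v)\in Y$.

An honest variable has score at most $\kappa_v$. Indeed, its other task has profit at most $o_v$, and selecting that task as well fails $o_v$ tests.

A dishonest variable has score at most $\kappa_v-o_v$. If it belongs to the player, then neither of its tasks is selected. If it belongs to nature, then its other task is worth exactly $o_v$ less than $(v,\alpha_v)$.

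The test of a clause that $\alpha$ violates consists of tasks of the form $(v,\alpha_v)$. So it is passed only if the clause contains a dishonest variable, and each such variable $v$ lies in $o_v$ clauses. Altogether, $w(Y)$ plus the number of passed tests is at most $\sum_v\kappa_v$ plus the number of clauses satisfied by $\alpha$. Taking expectations proves the upper bound on $\mathrm{opt}$.

Conversely, a policy can follow an optimal MAX-SSAT strategy and select exactly the tasks $(v,\alpha_v)$. Then each score equals $\kappa_v$, and the passed clause tests are exactly those of the satisfied clauses. ∎

*Proof of Theorem 2.* The reduction takes polynomial time, since all numbers have $O(M+\log Q)$ bits. Random play shows that $\mathrm{val}(\varphi)\ge m/2$. Also $5Q+\kappa\le27.5m$, so $\mathrm{opt}\le56\,\mathrm{val}(\varphi)$. Given a number in $[(1-\varepsilon_0)\mathrm{opt},\mathrm{opt}]$, we subtract $5Q+\kappa$ and obtain a number in $[(1-56\varepsilon_0)\mathrm{val}(\varphi),\mathrm{val}(\varphi)]$. For small enough $\varepsilon_0$, Lemma 15 gives the first claim.

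The construction does not use that the player and nature alternate. If all variables belong to the player, only the $A$-task is random, and $\mathrm{val}(\varphi)$ is the value of a MAX-3SAT instance. This is NP-hard to approximate within some constant [ALM+98]. ∎

**REMARK 1.** In these instances every run has profit $O(m)=O(\mathrm{opt})$, so the value of a policy can be estimated by sampling. Hence a feasible polynomial time policy with ratio $1-\varepsilon_0/2$ would imply PSPACE $=$ BPP.

## References

[ABJ+22] M. Ajtai, V. Braverman, T. S. Jayram, S. Silwal, A. Sun, D. P. Woodruff, and S. Zhou. The white-box adversarial data stream model. In *PODS*, 2022.

[AGLW14] A. Anagnostopoulos, F. Grandoni, S. Leonardi, and A. Wiese. A mazing 2+ε approximation for unsplittable flow on a path. In *SODA*, 2014.

[AK00] P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theoretical Computer Science*, 237, 2000.

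[ALM+98] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45, 1998.

[ANSS19] N. Anari, R. Niazadeh, A. Saberi, and A. Shameli. Nearly optimal pricing algorithms for production constrained and laminar Bayesian selection. In *EC*, 2019.

[BCES06] N. Bansal, A. Chakrabarti, A. Epstein, and B. Schieber. A quasi-PTAS for unsplittable flow on line graphs. In *STOC*, 2006.

[BGK11] A. Bhalgat, A. Goel, and S. Khanna. Improved approximation results for stochastic knapsack problems. In *SODA*, 2011.

[BSW14] P. Bonsma, J. Schulz, and A. Wiese. A constant-factor approximation algorithm for unsplittable flow on paths. *SIAM Journal on Computing*, 43, 2014.

[BY20] O. Ben-Eliezer and E. Yogev. The adversarial robustness of sampling. In *PODS*, 2020.

[CFLS97] A. Condon, J. Feigenbaum, C. Lund, and P. Shor. Random debaters and the hardness of approximating stochastic functions. *SIAM Journal on Computing*, 26, 1997.

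[CMS07] C. Chekuri, M. Mydlarz, and F. B. Shepherd. Multicommodity demand flow in a tree and packing integer programs. *ACM Transactions on Algorithms*, 3, 2007.

[GK17] A. Gupta and A. Karandikar. Stochastic unsplittable flows. In *APPROX*, 2017.

[GMW22a] F. Grandoni, T. Mömke, and A. Wiese. Unsplittable flow on a path: The game! In *SODA*, 2022.

[GMW22b] F. Grandoni, T. Mömke, and A. Wiese. A PTAS for unsplittable flow on a path. In *STOC*, 2022.

[GMWZ17] F. Grandoni, T. Mömke, A. Wiese, and H. Zhou. To augment or not to augment: Solving unsplittable flow on a path by creating slack. In *SODA*, 2017.

[GMWZ18] F. Grandoni, T. Mömke, A. Wiese, and H. Zhou. A (5/3+ε)-approximation for unsplittable flow on a path: Placing small tasks into boxes. In *STOC*, 2018.

[GSW24] M. Gupta, M. Singhal, and H. Wu. Optimal quantile estimation: Beyond the comparison model. arXiv:2404.03847, 2024.

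[GVY97] N. Garg, V. V. Vazirani, and M. Yannakakis. Primal-dual approximation algorithms for integral flow and multicut in trees. *Algorithmica*, 18, 1997.

[HW25] M. Hu and T. Wu. Constant-factor algorithms for revenue management with consecutive stays. arXiv:2506.00909, 2025.

[Jia23] J. Jiang. Constant approximation for network revenue management with Markovian-correlated customer arrivals. arXiv:2305.05829, 2023.

[LY13] J. Li and W. Yuan. Stochastic combinatorial optimization via Poisson approximation. In *STOC*, 2013.

[PPSW21] C. Papadimitriou, T. Pollner, A. Saberi, and D. Wajc. Online stochastic max-weight bipartite matching: Beyond prophet inequalities. In *EC*, 2021.

[SBAS04] N. Shrivastava, C. Buragohain, D. Agrawal, and S. Suri. Medians and beyond: New aggregation techniques for sensor networks. In *SenSys*, 2004.

[SYH+22] B. Sun, L. Yang, M. Hajiesmaili, A. Wierman, J. C. S. Lui, D. Towsley, and D. H. K. Tsang. The online knapsack problem with departures. arXiv:2209.11934, 2022.

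## A Resource Programs

### A.1 Proof of Theorem 3

We may assume $n\ge2$. Number the nodes $1,\dots,n$ in preorder, so that the subtree of $t$ is an interval $J_t$. Replace each demand above 2 by 2. A run that uses such a demand misses some $K_t$ by at least 1, both before and after this change, so the statement is unaffected. Set
$$U:=1,\qquad q:=\lceil7/\delta\rceil,\qquad L:=2\lceil\log_2(10rn^3/\eta^2)\rceil,\qquad\Lambda:=4n/\eta.$$

**The game.** A state at node $t$ consists of a state of the program and $r$ digests restricted to $J_t$. At the root the digests are empty. The player picks an action and receives the profit of the outcome. The demand and the node specified for resource $k$ are applied as an update to digest $k$. Let $\hat\ell(t)\in\mathbb R^r$ be the resulting vector of estimates for $J_t$.

- If $\hat\ell(t)$ is within distance $3\theta$ of $K_t$, each child $c$ receives its program state and its own copy of the digests, restricted to $J_c$.
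- Otherwise the game *stops* at $t$. The player pays $\Lambda$, and the descendants of $t$ are not played.

By Lemma 7, a digest passed to a child has mass at most $1+4\theta$. So Lemma 8 bounds the number of states by $|I|\cdot q^{O(rqL)}$. The distance test is a linear program.

The value of a state is the maximum, over its actions, of the expectation of the profit plus either $-\Lambda$ or the sum of the values of the children's states. We compute all values bottom-up within the claimed time. By induction, no strategy earns more in the subtree of $t$ than the value of its state at $t$, whatever happened before $t$. Hence the maximizing actions form an optimal strategy.

**Accuracy.** Fix a node $t$ and a resource $k$, and consider the updates of digest $k$ on the path from the root to $t$. If the game stops on the way, pad this sequence with updates of demand zero. If $t$ is played, the total demand of these updates with position in $J_t$ is $\ell_k(t)$. By Lemma 7, the restrictions along the path do not affect the estimate for $J_t$.

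We call a run *accurate* if
$$|\hat\ell_k(t)-\ell_k(t)|\le\theta\ell_k(t)+2\theta\tag{A.1}$$
for all $k$ and all played nodes $t$. By Lemma 9, under any strategy the run is inaccurate with probability at most $2rn\exp(-L)\le p:=\eta^2/(5n^2)$.

**The value of the game.** Let the player follow a policy that attains $\mathrm{opt}$, simulating it privately on any unplayed nodes. Then $\ell(t)\in K_t\subseteq[0,1]^r$ for all $t$. By (A.1), an accurate run never stops. An inaccurate run loses at most $n$ in profit and pays at most $n\Lambda$. So the value of the game is at least
$$\mathrm{opt}-pn(1+\Lambda)\ge\mathrm{opt}-\eta.$$

**The policy.** Our policy simulates the optimal strategy and acts arbitrarily on the unplayed nodes. Profits are nonnegative, so its expected profit is at least the value of the game.

Let $s$ be the probability that the game stops somewhere. The value of the game is at most $n-s\Lambda$ and at least $-\eta$. Hence $s\le(n+\eta)/\Lambda\le\eta/2$. So with probability at least $1-\eta/2-p\ge1-\eta$, the run is accurate and never stops.

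In such a run $\hat\ell_k(t)\le1+3\theta$ for all $k$ and $t$, and (A.1) gives $\ell_k(t)\le(1+5\theta)/(1-\theta)\le2$. Using (A.1) again, $\ell(t)$ is within $4\theta$ of $\hat\ell(t)$. It is therefore within $7\theta\le\delta$ of $K_t$. ∎

### A.2 Proof of Corollary 4

Assume $\varepsilon,\delta\le 1/2$. Discard the tasks that are infeasible on their own or have profit zero. Scale the profits so that the largest is 1; then $\mathrm{opt}\ge1$. Root the tree. The path of a task consists of at most two downward *legs* that start at its highest vertex.

Replace each vertex $v$ by a chain with one node for each task whose highest vertex is $v$. Below the chain, attach a binary tree whose leaves represent the edges from $v$ to its children. The gadget of each child hangs below the corresponding *edge node*. Let $N$ be the total number of nodes.

Each node has a single state. At a task node one selects or rejects the task, and the other nodes have one trivial action. We use two copies of each resource, one for each leg. Selecting a task charges its demand in each copy down to the edge node of the last edge of that leg. So the load of an edge is the sum of the two copies at its edge node.

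Scale each resource so that its largest capacity is $1/\Delta$. A leg that passes through a node of the gadget of $v$ also passes through one of the at most $\Delta$ edge nodes of this gadget. Hence every feasible solution has $\ell(t)\in[0,1]^{2r}$ at all nodes. Let $K_t$ be this cube, intersected with the capacity constraints if $t$ is an edge node.

Apply Theorem 3 with accuracy $\delta/(2\Delta\rho)$ and $\eta:=\varepsilon/(N+1)$, and run the policy. With probability at least $1-\eta$, each capacity is exceeded by at most $\delta/(\Delta\rho)$. This is at most $\delta$ times that capacity. If the solution does not have this property, we return the empty set. The expected profit is at least $\mathrm{opt}-\eta-\eta N\ge(1-\varepsilon)\mathrm{opt}$. ∎

## B Other Arrival Orders

**LEMMA 18.** *Suppose that the types form a Markov chain, but the tasks need not arrive from left to right. Then $\mathrm{opt}$ is NP-hard to approximate within some constant, even with unit demands and capacities in $\{1,2\}$. On such instances, $1+\delta$ resource augmentation has no effect for $\delta<1/2$.*

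*Proof.* We reduce from maximum independent set in cubic graphs, which is APX-hard [AK00]. Let $G$ have vertices $1,\dots,N$ and $m=3N/2$ edges. The path has edges $f_1,g_1,f_2,\dots,g_{N-1},f_N$, with $u(f_p)=2$ and $u(g_p)=1$.

First, for each vertex $p$, a task of profit 1 arrives on the single edge $f_p$. Let $Y$ be the set of vertices whose tasks are selected. Then a uniformly random edge $\{p,p'\}$ of $G$ with $p<p'$ is revealed, as the common type of four tasks of profit $m$. Their subpaths are $\{f_p\}$, $\{f_{p'}\}$, $[f_p,g_p]$, and $[g_p,f_{p'}]$.

The last two tasks conflict at $g_p$, so at most three of the four fit. Three do fit if $p\notin Y$ or $p'\notin Y$. Otherwise $f_p$ and $f_{p'}$ have room for one task each, and exactly two fit. The expected profit is therefore $3m+|Y|$ minus the number of edges of $G$ inside $Y$.

The maximum of this expression is $3m+\alpha(G)$, where $\alpha(G)$ is the independence number. Since $\alpha(G)\ge N/4=m/6$, the claim follows. ∎
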